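\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\widehat{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Over-penalization of Akaike's Information Criterion\\ attains the oracle whenever some penalty is efficient}}
\author{Claude}
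\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary finite collection of Gaussian linear models of large dimensions. We assume only that some deterministic penalty, of any shape, selects a model of nearly minimal risk for every value of the mean. We prove that, for every $\kappa>2$, the penalty equal to $\kappa$ times the dimension then satisfies an oracle inequality with leading constant $\kappa-1+o(1)$. This constant is exact. For $\kappa=2$, which is Akaike's Information Criterion (AIC), the leading constant can be infinite under the same assumption. So a slight over-penalization does as well as any efficient penalty designed for the collection, while unbiased risk estimation does not. The main bounds are nonasymptotic and involve no condition on the number of models. We also construct collections on which a procedure based on tests is efficient although no deterministic penalty is.

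\medskip
\noindent\textbf{MSC 2020 subject classifications:} 62G05, 62J05, 62C20.

\noindent\textbf{Key words and phrases:} model selection, AIC, over-penalization, oracle inequality, asymptotic efficiency, minimal penalty, testing.
\end{abstract}

\section{Introduction}

Akaike's Information Criterion \cite{Ak} and Mallows' $C_p$ \cite{Ma} choose a model by minimizing an unbiased estimate of its risk. Their classical justification is asymptotic efficiency: if the collection of models is not too rich, the selected model is nearly as good as the best one (Shibata \cite{Sh}, Li \cite{Li}). It has often been observed, however, that a somewhat larger penalty behaves better. This phenomenon is reviewed in Arlot's survey \cite{Ar}.

Saumard and Navarro \cite{SN} proposed to make over-penalization a principle of model selection. Their Problem~1 asks, for a given collection, which deterministic penalty gives the smallest constant in an oracle inequality. They suggest a quantile of the sum of the true and empirical excess risks, and they prove a sharp oracle inequality for an inflated AIC on polynomial collections of histograms. They also conjecture that AIC itself does not enjoy their guarantee. Two general questions underlie this work. Does an inflated AIC do as well as a penalty designed for the collection at hand? And does the inflation achieve something that unbiased risk estimation cannot?

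The existing theory gives sufficient conditions for an oracle inequality. They rest on counting or weighting the models \cite{Sh,Li,BM01,BM07,BZ,ZLY}, or on an ordering of the estimators \cite{Kn,Go,BY}. Under the counting conditions that give a leading constant close to one, AIC and its small perturbations in either direction are all efficient, so these results do not separate them. Larger penalties are known to be needed for very rich collections \cite{BM07}, but the leading constant is then bounded away from one. They are also useful in inverse problems, where the noise is heteroscedastic \cite{CG}. Lower bounds such as those of \cite{Be,BZ} are obtained on specially constructed collections. We do not know of a result that starts from an efficient penalty on one arbitrary collection and deduces a sharp oracle inequality for an explicit penalty.

We prove such a result in the Gaussian model with known variance. Call a penalty efficient if, whatever the mean, it selects a model whose risk is within a factor $1+o(1)$ of the smallest risk. We normalize penalties so that AIC is $2D_m$, where $D_m$ is the dimension of the model $m$. Our contributions are the following.

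\begin{itemize}
\item If any deterministic penalty is efficient, then for every $\kappa>2$ the penalty $\kappa D_m$ satisfies an oracle inequality with constant $\kappa-1+o(1)$. Letting $\kappa$ decrease slowly to $2$ gives the constant $1+o(1)$ (Theorem~\ref{th_main}).

\item The inflation cannot be removed. Over the collections that admit an efficient penalty, the worst asymptotic constant of the penalty $\kappa D_m$ is exactly
\[
\kappa-1\quad\text{if }\kappa>2,\qquad\qquad+\infty\quad\text{if }\kappa\le2
\]
(Corollary~\ref{cor_main}). Both questions above thus have a positive answer in our framework.

\item We obtain necessary conditions for efficiency. If any selection rule is efficient, the excess risks of nearly optimal models cannot exceed their means by a significant amount (Theorem~\ref{th_near}). If a penalty is efficient, the minimum of AIC is a nearly unbiased estimate of the oracle risk (Theorem~\ref{th_min}).

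\item Restricting attention to deterministic penalties can cost a constant factor. On some collections all of them are inefficient, while AIC preceded by simple tests is efficient (Theorem~\ref{th_test}).
\end{itemize}

Our results have two limits with respect to \cite{SN}. They concern Gaussian linear models, so they do not settle the conjecture made there for histograms. Also, our hypothesis bears on the risk of the selected model, whereas Problem~1 is stated for the realized loss. Remark~\ref{rem_scope} explains what we obtain for the latter.

The paper is organized as follows. Section~\ref{sec_frame} sets up the framework and Section~\ref{sec_results} states the main results. The tools are presented in Section~\ref{sec_tools} and the examples in Section~\ref{sec_ex}. Proofs are given in Section~\ref{sec_proofs}.

\section{Statistical Framework and Notations}\label{sec_frame}

\subsection{Gaussian Linear Models}

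We observe $Y=\theta+\eps$, where $\theta\in\R^N$ is unknown and $\eps$ is a standard Gaussian vector. The law of $Y$ is $\Pb_\theta$. We write $|\cdot|$ for the Euclidean norm and $\mathbb{B}(z,\rho)$ for the closed ball of center $z$ and radius $\rho$.

Let $\M$ be a finite collection of linear subspaces of $\R^N$. A model $m\in\M$ has dimension $D_m$ and orthogonal projection $P_m$, and its maximum likelihood estimator is $P_mY$. We set $d=\min_mD_m$ and
\[
a_m=\theta-P_m\theta,\qquad B_m=|a_m|^2,\qquad Q_m=|P_m\eps|^2-D_m .
\]
The loss of $m$, its risk and the oracle risk are
\[
L_m=|P_mY-\theta|^2=B_m+|P_m\eps|^2,\qquad R_m=\E L_m=B_m+D_m,\qquad R=\min_{m\in\M}R_m .
\]
We write $R_m(\theta)$, $R(\theta)$ and so on when the mean has to be specified. The Kullback--Leibler divergence between $\Pb_\theta$ and the fitted law is $L_m/2$. The true and empirical excess risks on $m$, in the terminology of \cite{SN}, both equal $|P_m\eps|^2/2$.

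The letters $K$ and $c$ denote positive universal constants, respectively large and small, whose values may change from line to line.

\subsection{Penalization and Efficiency}

A selection rule is a measurable map $Y\mapsto\hm\in\M$. A deterministic penalty $\pen:\M\to\R$ defines the rule
\[
\hm\in\arg\min_{m\in\M}\left\{|Y-P_mY|^2+\pen(m)\right\}.
\]
We denote by $\hm_\kappa$ the rule given by $\pen(m)=\kappa D_m$. Thus AIC is $\hm_2$, and it minimizes
\begin{equation}\label{def_A}
A_m=|Y-P_mY|^2+2D_m-|\eps|^2=R_m+2\ip{a_m}{\eps}-Q_m .
\end{equation}
Note that $\E A_m=R_m$ and $\mathrm{Var}(A_m)\le4R_m$.

\begin{definition}\label{def_eff}
Let $\delta>0$ and let
\[
\T(\theta)=\{m\in\M:\ R_m(\theta)\le(1+\delta)R(\theta)\}
\]
be the set of nearly optimal models. A rule $\hm$, or a penalty defining it, is \emph{$\delta$-efficient} if
\[
\Pb_\theta\big(\hm\in\T(\theta)\big)\ge1/2\qquad\text{for all }\theta\in\R^N .
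\]
It is \emph{strongly $\delta$-efficient} if
\[
\Pb_\theta\Big(\hm\in\T(\theta)\ \text{ and }\ L_{\hm}\le(1+\delta)\min_mL_m\Big)\ge1/2\qquad\text{for all }\theta\in\R^N .
\]
\end{definition}

The quantity $R_{\hm}$ is the expected loss of the selected model when it is fitted on new data. In the classical theory \cite{Sh,Li}, the ratio $L_m/R_m$ tends to one uniformly in $m$, and the two requirements are obtained together. We make no assumption of this kind.

From now on we assume
\begin{equation}\label{standing}
d^{-1/2}\le\delta\le c,
\end{equation}
and we set
\[
\ell=\ln(1/\delta),\qquad\gamma=\delta^{1/3}\sqrt\ell .
\]
In particular, $\sqrt r\le\delta r$ for all $r\ge d$. Collections that contain small models are covered by appending $d$ new coordinates to the data and to every model. This changes no selection by penalization and replaces $R_m$ by $R_m+d$, which corresponds to oracle inequalities with an additive remainder.

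\section{Theoretical Guarantees}\label{sec_results}

We first state two consequences of efficiency, and then the oracle inequality that follows from them. No constant depends on $N$ or on $\card(\M)$.

\subsection{Excess Risks of Nearly Optimal Models}

\begin{theorem}\label{th_near}
Assume that some selection rule is $\delta$-efficient. Then for every $\theta$, with probability at least $0.9$,
\[
\max_{m\in\T(\theta)}\big\{Q_m+4|\ip{a_m}{\eps}|\big\}\le K\gamma R(\theta).
\]
\end{theorem}

Deviation bounds for the excess risks are the starting point of the analysis in \cite{SN}. Theorem~\ref{th_near} shows that an upper deviation bound is necessary for the models that compete with the oracle. It is not necessary for the other models. In the example of Section~\ref{sec_aic}, the largest value of $Q_m/R_m$ at $\theta=0$ is close to one.

\subsection{The Minimum of AIC}

\begin{theorem}\label{th_min}
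Assume that some deterministic penalty is $\delta$-efficient. Then for every $\theta$ and every $r\ge R(\theta)$,
\[
R(\theta)-K\delta^{1/7}r\ \le\ \E\Big[\min_{m:\,R_m(\theta)\le r}A_m\Big]\ \le\ R(\theta).
\]
\end{theorem}

The upper bound is immediate, since a minimum of unbiased estimates is biased downwards. This optimism is studied in \cite{TR,CAD}, where it is bounded under structural or cardinality assumptions. The lower bound says that it must be negligible if any penalty at all is efficient. This necessary condition involves AIC alone.

\subsection{An Oracle Inequality}

Here is our main result.

\begin{theorem}\label{th_main}
Assume that some deterministic penalty is $\delta$-efficient. Take $\kappa>2$ and $\beta\in(0,1/2]$, and set
\[
\eta=\min\{\kappa-2,1\},\qquad\zeta=\delta^{1/7}+\sqrt{\frac{\ln(1/\beta)}{d}} .
\]
If $\zeta\le c\eta$, then for every $\theta$, with probability at least $1-\beta$,
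\begin{equation}\label{oracle}
L_{\hm_\kappa}\le\Big(1+\frac{K\zeta}{\eta}\Big)\min_{m\in\M}\big\{B_m+(\kappa-1)D_m\big\}\le(\kappa-1)\Big(1+\frac{K\zeta}{\eta}\Big)R(\theta).
\end{equation}
If the penalty is strongly $\delta$-efficient, then with probability at least $1-\beta$ we also have
\begin{equation}\label{oracle_path}
L_{\hm_\kappa}\le(\kappa-1)\Big(1+\frac{K\zeta}{\eta}\Big)\min_{m\in\M}L_m .
\end{equation}
In particular, if $\zeta\le c$, the choice $\kappa=2+\sqrt\zeta$ gives the leading constant $1+K\sqrt\zeta$.
\end{theorem}

The efficient penalty may depend on the whole geometry of $\M$ and need not be a function of the dimension. The statistician does not have to know it, and for a fixed $\kappa>2$ does not have to know $\delta$ either. We have not tried to optimize the exponent $1/7$.

To describe the asymptotic consequence, call a sequence of collections \emph{penalizable} if $d\to\infty$ and if there are deterministic penalties for which $R_{\hm}/R\to1$ in probability, uniformly in $\theta$. For $\kappa\ge0$, let $C(\kappa)$ be the infimum of the constants $C$ such that
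\[
\sup_\theta\ \Pb_\theta\big(L_{\hm_\kappa}>C\,R(\theta)\big)\longrightarrow0
\]
along every penalizable sequence.

\begin{corollary}\label{cor_main}
We have $C(\kappa)=\kappa-1$ for $\kappa>2$, and $C(\kappa)=+\infty$ for $\kappa\le2$.
\end{corollary}

For small collections, Birg\'e and Massart \cite{BM07} showed that the minimal penalty corresponds to $\kappa=1$ and the optimal one to $\kappa=2$. An error of calibration around $2$ is then harmless in both directions. Over all penalizable sequences, the minimal and the optimal penalties coincide, and the optimal constant is approached only from above. This gives a precise sense to the advice of erring on the side of a larger penalty.

\begin{remark}\label{rem_scope}
Inequality (\ref{oracle_path}) has the form required in Problem~1 of \cite{SN}. So if some penalty reaches a constant near one in that problem, uniformly in $\theta$, by selecting models of nearly minimal risk, then a slightly inflated AIC also reaches a constant near one. We do not know whether the condition $\hm\in\T(\theta)$ can be removed from the definition of strong efficiency in this statement.
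\end{remark}

\section{Probabilistic and Analytical Tools}\label{sec_tools}

Since we cannot count the models, every uniform bound has to be derived from efficiency itself. This section contains the three ingredients that make this possible.

\subsection{Metric Entropy of a Union of Models}

Let $U_r$ be the union of the models of dimension at most $r$.

\begin{lemma}\label{lem_ent}
Assume that some selection rule is $\delta$-efficient. Let $r\ge d$, $z\in\R^N$, $\rho>0$ and $S\subset U_r\cap\mathbb{B}(z,\rho)$. For $0<t\le\rho$, the set $S$ contains a $t$-net of cardinality at most $(2\rho/t)^{Kr}$. Moreover,
\begin{gather}
\E\sup_{v\in S}|\ip{v-z}{\eps}|\le K\rho\sqrt r,\label{width}\\
\E\max_{D_m\le r}|P_m\eps|^2\le Kr,\label{chi}\\
\E\sup\big\{|\ip{v-v'}{\eps}|:\ v,v'\in S,\ |v-v'|\le\delta\rho\big\}\le K\delta\rho\sqrt{r\ell}.\label{modulus}
\end{gather}
\end{lemma}

This is the usual link between metric dimension and estimation (see \cite{Bi}). It holds at all scales because $U_r$ is a cone. By Markov's inequality, each of (\ref{width})--(\ref{modulus}) also holds with probability at least $0.99$ in place of expectation, with a larger $K$.

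\subsection{Nearly Optimal Models That Carry Little Information}

We denote mutual information by $I(\cdot\,;\cdot)$. The next lemma is an instance of the information bounds on selection bias of Russo and Zou \cite{RZ}.

\begin{lemma}\label{lem_info}
If $W$ takes finitely many values, then $\E\big|\E[\eps\mid W]\big|^2\le2I(\eps;W)$. If $m$ is a random model and $I(\eps;m)\le i$, then $\E Q_m\le2\sqrt{i\,\E D_m}+2i$.
\end{lemma}

An efficient rule finds a nearly optimal model for a perturbed mean, although it sees the perturbation only through noise. The model that it finds therefore says little about the perturbation.

\begin{lemma}\label{lem_cheap}
Assume that some selection rule is $\delta$-efficient. Let $z\in\R^N$ and let $h$ be a random vector taking finitely many values. Using independent randomization, one can construct from $h$ a random model $m$ such that
\[
m\in\T(z+h)\ \text{ almost surely}\qquad\text{and}\qquad I(h;m)\le2\big(\E|h|^2+1\big).
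\]
\end{lemma}

To prove Theorem~\ref{th_near}, we take for $h$ a small multiple of a conditional mean of the noise. A model that fits the noise unusually well then has a real advantage for the perturbed mean. Lemma~\ref{lem_cheap} gives another model with the same advantage and little information on the noise, and Lemma~\ref{lem_info} shows that the advantage was small. Applying a procedure to a distribution built from the sample is reminiscent of the converse argument of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} in learning theory.

\subsection{Rigidity of Efficient Penalties}

Given a $\delta$-efficient penalty, we measure its departure from AIC by
\[
e_m=\pen(m)-2D_m,\qquad e(\theta)=\min_{m\in\T(\theta)}e_m .
\]
The function $e$ can only increase slowly along segments.

\begin{proposition}\label{prop_rigid}
Let $\theta_t=z+th$ for $t\in[0,1]$. Assume that for all $t\in[0,1]$ we have $R(\theta_t)\le r$, and $|h-P_mh|^2\le2r$ for all $m\in\T(\theta_t)$. Then
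\[
e(\theta_1)\le e(\theta_0)+K\sqrt\gamma\,r .
\]
\end{proposition}

This is an approximate form of the fact that a convex function is determined by its subgradients up to a constant \cite[Section~24]{Ro}.

\section{Examples}\label{sec_ex}

In this section we consider sequences of collections with $d\to\infty$. We say that a sequence of rules is \emph{strongly efficient} if $R_{\hm}/R\to1$ and $L_{\hm}/\min_mL_m\to1$ in probability, uniformly in $\theta$.

\subsection{Failure of AIC}\label{sec_aic}

Set $k=d^2$ and $n=\lceil k/\Pb(\chi^2_k>2k)\rceil$. Take mutually orthogonal subspaces $m_0,E_1,\dots,E_n$, with $\dim m_0=d$ and $\dim E_j=k$. The collection consists of $m_0$ and of the models $m_j=m_0\oplus E_j$.

\begin{proposition}\label{prop_aic}
On these collections, the penalty $(2+d^{-1/2})D_m$ is strongly efficient. For $\kappa\le2$ and $\theta=0$, we have $R=d$, while $L_{\hm_\kappa}>2d^2$ with probability tending to one.
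\end{proposition}

The efficiency of this collection relies on the presence of $m_0$. Without it, the remaining models are exponentially many and their losses are far from their risks. This is why Theorem~\ref{th_main} cannot be proved by showing that $A_m/R_m$ is uniformly close to one.

\subsection{Tests Can Outperform Every Deterministic Penalty}

Saumard and Navarro \cite{SN} also describe model selection through pairwise tests, of which penalization is a special case. The following result shows that tests can do strictly more than deterministic penalties.

\begin{theorem}\label{th_test}
There is a sequence of collections of coordinate subspaces, with $d\to\infty$, that has the following properties.
\begin{enumerate}
\item[(i)] A rule that screens the models by chi-square tests, and applies AIC to those that remain, is strongly efficient.
\item[(ii)] For every sequence of deterministic penalties there is a sequence of means for which, with probability tending to one,
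\[
\min\{R_{\hm},L_{\hm}\}\ge(1+c)\max\Big\{R,\ \min_mL_m\Big\}.
\]
\end{enumerate}
\end{theorem}

Consequently, the efficient penalty in Theorem~\ref{th_main} cannot be replaced by an arbitrary efficient rule. In the example, a model may look good because the coordinates that it omits have less energy than pure noise would typically have. No signal produces this effect. The tests disregard it, but a penalized likelihood cannot.

\begin{remark}
The conclusion of Theorem~\ref{th_main} has to be stated for the loss, because $R_{\hm_\kappa}$ need not be close to $R$ under $\delta$-efficiency alone. Let $w$ be a unit vector of $\R^{d+1}$. Let $\M$ consist of $\R^{d+1}$ and of the hyperplanes $u^\perp$, where $u$ runs through a finite $d^{-1}$-net of $\{|u|=1,\ \ip uw=1/2\}$. The zero penalty selects $\R^{d+1}$, whose risk is at most $R+1$. For $\theta=\sqrt d\,w/2$, with probability tending to one some $u$ in the net has $\ip uY^2<2$. For every $\kappa\ge2$ a hyperplane is then selected. Its risk is $17d/16$, although its estimator is almost equal to $Y$.
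\end{remark}

\section{Proofs}\label{sec_proofs}

We use Dudley's entropy bound \cite[Corollary~2.2.8]{VW}, the Gaussian Poincar\'e inequality $\mathrm{Var}f(\eps)\le\E|\nabla f(\eps)|^2$, and the following standard facts (see \cite{BLM,LM}). Write $\mathcal K$ for the Kullback--Leibler divergence. For probability measures $P,P'$, a function $f$ and an event $G$,
\begin{equation}\label{DV}
\E_Pf\le\mathcal K(P,P')+\ln\E_{P'}e^f,\qquad P(G)\ln\frac1{P'(G)}\le\mathcal K(P,P')+\ln2 .
\end{equation}
By Gaussian isoperimetry, if $\Pb(\eps\in G)\ge1/3$, then for all $x>0$,
\begin{equation}\label{iso}
\Pb\big(\dist(\eps,G)>1+\sqrt{2x}\big)\le e^{-x}.
\end{equation}
Finally,
\begin{equation}\label{mgf}
\ln\E e^{\lambda(\chi^2_D-D)}\le\frac{\lambda^2D}{1-2\max\{\lambda,0\}}\qquad\text{for }\lambda<1/2 .
\end{equation}

\subsection{Proofs of the Entropy and Information Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem_ent}]
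Let $v_1,\dots,v_n\in U_r\cap\mathbb{B}(z,\rho)$ have mutual distances larger than $\rho/2$. To bound $n$ we may rescale and assume $\rho=8\sqrt{2r}$, because $U_r$ is a cone.

Let $\hm$ be the efficient rule. Say that $j$ is listed if $D_{\hm}\le2r$ and $\dist(v_j,\hm)\le\rho/8$. The projections on $\hm$ of the listed points are $\rho/4$-separated and lie in a ball of radius $\rho$. By a volume argument, at most $9^{2r}$ indices are listed. Hence some $j$ is listed with $\Pb_z$-probability at most $9^{2r}/n$. Since $R(v_j)\le r$, the same $j$ is listed with $\Pb_{v_j}$-probability at least $1/2$. As $\mathcal K(\Pb_{v_j},\Pb_z)\le64r$, inequality (\ref{DV}) gives $\ln n\le Kr$.

So the intersection of $U_r$ with any ball is covered by $e^{Kr}$ balls of half the radius. Iterating until the radius is at most $t/2$, and choosing a point of $S$ in each ball that meets $S$, gives the net. Dudley's bound yields (\ref{width}) and (\ref{modulus}). With $z=0$ and $\rho=1$, (\ref{width}) gives $\E\max_{D_m\le r}|P_m\eps|\le K\sqrt r$. This maximum has variance at most one, which proves (\ref{chi}).
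\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_info}]
Apply the first inequality in (\ref{DV}) to the law of $\eps$ given $W$, with $f=\ip{\mu}{\cdot}$ and $\mu=\E[\eps\mid W]$. Averaging gives $\E|\mu|^2\le I(\eps;W)+\E|\mu|^2/2$. In the same way, (\ref{mgf}) gives $\lambda\E Q_m\le i+\lambda^2\E D_m/(1-2\lambda)$ for $0<\lambda<1/2$. It remains to optimize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_cheap}]
Given $h$, let $\nu_h$ be the law $\Pb_{z+h}$ conditioned on the event $\{\hm\in\T(z+h)\}$. Draw $Y'$ from $\nu_h$ and set $m=\hm(Y')$. The density of $\nu_h$ with respect to $\Pb_{z+h}$ is at most $2$. Therefore
\[
\mathcal K(\nu_h,\Pb_z)\le\ln2+\frac{|h|^2}2+\int\ip h{y-z-h}\,d\nu_h(y)\le\ln2+\frac{|h|^2}2+2|h|\le2(|h|^2+1).
\]
We conclude by $I(h;m)\le I(h;Y')\le\E\,\mathcal K(\nu_h,\Pb_z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_near}}

Set $r=R(\theta)$, $\tau=\delta^{1/3}$, $s=\sqrt{1-\tau^2}$ and $t=\tau/s$. By (\ref{standing}) we have $t\le1/2$, $\tau^2\ell\le1$ and $\tau^4r\ge1$. Quantities written without an argument refer to $\theta$.

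\medskip\noindent\emph{Step 1: discretization.}
For each integer $D\le2r$, take a $2\delta\sqrt r$-net contained in $U_D\cap\mathbb{B}(s\theta,2\sqrt r)$. Let $\mathcal N$ be the set of pairs $(D,v)$ with $v$ in the net of index $D$. It is not empty, and $\ln\card(\mathcal N)\le K\ell r$ by Lemma~\ref{lem_ent}. Define
\[
H(D,v)=|s\theta-v|^2+2\tau\ip{s\theta-v}{\eps}+D,\qquad X=\min_{(D,v)\in\mathcal N}H(D,v).
\]
For $m\in\T(\theta)$, put $v_m=P_m(s\theta+\tau\eps)$. Then $s\theta-v_m=sa_m-\tau P_m\eps$, so that
\[
H(D_m,v_m)=s^2R_m+2s\tau\ip{a_m}{\eps}-\tau^2Q_m .
\]
By (\ref{chi}), with probability at least $0.99$ all these points satisfy $|s\theta-v_m|^2\le2r+K\tau^2r\le4r$. Replace $v_m$ by a closest point in the net of index $D_m$ and use (\ref{modulus}). With probability at least $0.98$, we get
\begin{equation}\label{X_up}
X\le s^2r+2s\tau\ip{a_m}{\eps}-\tau^2Q_m+K\delta\sqrt\ell\,r\qquad\text{for all }m\in\T(\theta).
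\end{equation}
We now bound $\E X$ from below.

\medskip\noindent\emph{Step 2: the quadratic term.}
Let $W=(D,v)$ be a pair attaining $X$. Set $\mu=\E[\eps\mid W]$ and $\theta'=s\theta+\tau\mu$. Lemma~\ref{lem_info} gives $\E|\mu|^2\le K\ell r$. Since $v\in U_D$, we have $R(\theta')\le|\theta'-v|^2+D$. Since $v$ is a function of $W$, taking expectations gives
\begin{equation}\label{R_prime}
\E R(\theta')\le\E X+\tau^2\E|\mu|^2\le Kr .
\end{equation}
In the last step we bounded $X$ by the value of $H$ at a fixed pair.

Apply Lemma~\ref{lem_cheap} with $z=s\theta$ and $h=\tau\mu$. We obtain $m_1\in\T(\theta')$, conditionally independent of $\eps$ given $\mu$, with $I(\eps;m_1)\le K\tau^2\ell r$. From $s|a_{m_1}|\le\dist(\theta',m_1)+\tau|\mu|$ and (\ref{R_prime}), we get $\E R_{m_1}\le Kr$. Hence $\E Q_{m_1}\le K\tau\sqrt\ell\,r$ by Lemma~\ref{lem_info}. Now
\[
R_{m_1}(\theta')=s^2B_{m_1}+2s\tau\ip{a_{m_1}}{\mu}+\tau^2|\mu|^2-\tau^2|P_{m_1}\mu|^2+D_{m_1}.
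\]
As $\E[\eps\mid\mu,m_1]=\mu$, we have $\E\ip{a_{m_1}}{\mu}=\E\ip{a_{m_1}}{\eps}$ and, by Jensen's inequality, $\E|P_{m_1}\mu|^2\le\E|P_{m_1}\eps|^2$. Combining these facts with $R_{m_1}(\theta')\le(1+\delta)R(\theta')$ and (\ref{R_prime}) yields
\begin{align}
\E X&\ge s^2\,\E\big[R_{m_1}+2t\ip{a_{m_1}}{\eps}\big]-\tau^2\E Q_{m_1}-K\delta r\notag\\
&\ge s^2\,\E\big[R_{m_1}+2t\ip{a_{m_1}}{\eps}\big]-K\delta\sqrt\ell\,r .\label{X_low}
\end{align}

\medskip\noindent\emph{Step 3: the linear term.}
Set $\mu_1=\E[\eps\mid m_1]$ and $\theta''=\theta+t\mu_1$. Lemma~\ref{lem_info} gives $\E|\mu_1|^2\le K\tau^2\ell r$, so $\E R(\theta'')\le Kr$. Bounding $R(\theta'')$ by $R_{m_1}(\theta'')$, we also have
\begin{equation}\label{R_second}
\E R(\theta'')\le\E\big[R_{m_1}+2t\ip{a_{m_1}}{\eps}\big]+K\tau^4\ell r .
\end{equation}
Apply Lemma~\ref{lem_cheap} again, with $z=\theta$ and $h=t\mu_1$. We obtain $m_2\in\T(\theta'')$ with $I(\eps;m_2)\le K\tau^4\ell r$, and $\E B_{m_2}\le Kr$ as before. By the Cauchy--Schwarz inequality and Lemma~\ref{lem_info},
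\[
\E\ip{a_{m_2}}{\mu_1}=\E\ip{a_{m_2}}{\eps}=\E\big\langle a_{m_2},\E[\eps\mid m_2]\big\rangle\ge-K\tau^2\sqrt\ell\,r .
\]
Since $(1+\delta)R(\theta'')\ge R_{m_2}(\theta'')\ge r+2t\ip{a_{m_2}}{\mu_1}$, it follows that $\E R(\theta'')\ge r-K\delta\sqrt\ell\,r$. Together with (\ref{X_low}) and (\ref{R_second}), this gives
\[
\E X\ge s^2r-K\delta\sqrt\ell\,r .
\]

\medskip\noindent\emph{Step 4: conclusion.}
The variable $X$ is a $4\tau\sqrt r$-Lipschitz function of $\eps$. By the Poincar\'e and Chebyshev inequalities, $X\ge s^2r-K\delta\sqrt\ell\,r$ with probability at least $0.99$. In view of (\ref{X_up}), with probability at least $0.97$,
\[
\tau^2Q_m-2s\tau\ip{a_m}{\eps}\le K\delta\sqrt\ell\,r\qquad\text{for all }m\in\T(\theta).
\]
The same statement holds for $-\eps$, which leaves $Q_m$ unchanged. Intersect the two events, divide by $\tau^2$ and use $2s/\tau\ge4$. This proves the theorem.\qed

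\subsection{Proofs of Proposition~\ref{prop_rigid} and Theorem~\ref{th_min}}

Let $\hm$ be selected by a $\delta$-efficient penalty, so that it minimizes $A_m+e_m$. With probability at least $0.4$, we have $\hm\in\T(\theta)$ and the bound of Theorem~\ref{th_near} holds. On this event, by (\ref{def_A}),
\begin{equation}\label{floor}
A_m+e_m\ge A_{\hm}+e_{\hm}\ge R(\theta)+e(\theta)-K\gamma R(\theta)\qquad\text{for all }m\in\M .
\end{equation}
For a fixed $m$, we have $A_m\le R_m+20\sqrt{R_m}$ with probability at least $0.99$. The two events intersect, so the following deterministic inequality holds for all $\theta$ and $m$:
\begin{equation}\label{determ}
e(\theta)\le e_m+R_m(\theta)-R(\theta)+K\gamma R_m(\theta).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop_rigid}]
Let $k=\lceil\gamma^{-1/2}\rceil$ and $t_i=i/k$ for $0\le i\le k$. Choose $m_i\in\T(\theta_{t_i})$ with $e_{m_i}=e(\theta_{t_i})$, and set $f_i(t)=R_{m_i}(\theta_t)$ and $p_i=f_i'(t_i)$. By the assumptions, $f_i(t_i)\le R(\theta_{t_i})+\delta r$, $|p_i|\le4r$ and
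\[
f_i(t)\le f_i(t_i)+p_i(t-t_i)+2r(t-t_i)^2 .
\]
Consequently, for $i<k$,
\begin{align*}
f_i(t_{i+1})&\le R(\theta_{t_i})+\delta r+p_i/k+2r/k^2,\\
R(\theta_{t_i})\le f_{i+1}(t_i)&\le R(\theta_{t_{i+1}})+\delta r-p_{i+1}/k+2r/k^2 .
\end{align*}
Apply (\ref{determ}) at the point $\theta_{t_{i+1}}$ with $m=m_i$. We get
\[
e(\theta_{t_{i+1}})-e(\theta_{t_i})\le f_i(t_{i+1})-R(\theta_{t_{i+1}})+K\gamma r\le\frac{p_i-p_{i+1}}k+\frac{4r}{k^2}+K\gamma r .
\]
Summing over $i$ gives $e(\theta_1)-e(\theta_0)\le12r/k+Kk\gamma r\le K\sqrt\gamma\,r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_min}]
Inequality (\ref{floor}) bounds $A_m$ from below only when $e_m$ is not too large. We show that every model can be replaced by one with this property, at a small cost in AIC.

By (\ref{chi}), there is a constant $K_1\ge2$ such that, with probability at least $0.99$, $L_m\le K_1r$ for all $m$ with $R_m\le r$. We also require (\ref{floor}), and the version in probability of (\ref{modulus}) for $S=U_{2r}\cap\mathbb{B}(\theta,2\sqrt{K_1r})$. All three properties hold on an event of probability at least $1/3$, on which we now work.

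Take $m$ with $R_m\le r$, and set $v=P_mY$ and $J=\lceil\log_2(1/\delta)\rceil$. On the segment from $\theta$ to $v$, the risk of $m$ is at most $r$, and $|v-\theta|^2\le K_1r$. Proposition~\ref{prop_rigid} thus applies to this segment, with $K_1r$ in place of $r$. It also applies to each segment from $2^iv$ to $2^{i+1}v$. Indeed, there $\theta_t=(1+t)h$ belongs to $m$, so $R(\theta_t)\le r$, and every $m'\in\T(\theta_t)$ satisfies $|h-P_{m'}h|^2\le B_{m'}(\theta_t)\le2r$. The proposition is a deterministic statement, so the dependence of $v$ on $\eps$ causes no difficulty. Adding these $J+1$ bounds gives
\[
e(2^Jv)\le e(\theta)+K\ell\sqrt\gamma\,r .
\]

Choose $m'\in\T(2^Jv)$ with $e_{m'}=e(2^Jv)$, and put $v'=P_{m'}v$. Since $2^Jv\in m$,
\[
4^J|v-v'|^2+D_{m'}\le(1+\delta)D_m .
\]
Hence $D_{m'}\le D_m+\delta r$ and $|v-v'|\le\delta\sqrt{2r}$, and both $v$ and $v'$ lie in $S$. As $|Y-P_{m'}Y|\le|Y-v'|$,
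\[
A_{m'}-A_m\le|\theta-v'|^2-|\theta-v|^2+2\ip{v-v'}{\eps}+2\delta r\le K\delta\sqrt\ell\,r .
\]
Applying (\ref{floor}) to $m'$, we conclude that
\[
A_m\ge R(\theta)+e(\theta)-e_{m'}-K\gamma r\ge R(\theta)-K\delta^{1/7}r ,
\]
because $\ell\sqrt\gamma=\delta^{1/6}\ell^{5/4}\le K\delta^{1/7}$.

Thus $\min_{R_m\le r}A_m\ge R(\theta)-K\delta^{1/7}r$ with probability at least $1/3$. The gradient of $A_m$ with respect to $\eps$ is $2a_m-2P_m\eps$. By (\ref{chi}) and the Poincar\'e inequality, the minimum has variance at most $Kr$. Chebyshev's inequality now gives the bound on its expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{th_main}}

\noindent\emph{Step 1: over-penalization as a reduction of the noise.}
Let $\sigma=(\kappa-1)^{-1/2}$, so that $1-\sigma\ge\eta/4$. In Steps 1 to 3, the quantities $a_m$, $B_m$, $R_m$ and $R$ refer to the mean $\sigma\theta$. For $t\in[0,1]$, set
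\[
A^t_m=R_m+2t\ip{a_m}{\eps}-t^2Q_m .
\]
With $Y=\theta+\eps$, we have
\[
|Y-P_mY|^2+\kappa D_m-|\eps|^2=\sigma^{-2}A_m^\sigma,\qquad\widetilde L_m:=\sigma^2|P_mY-\theta|^2=B_m+\sigma^2|P_m\eps|^2 .
\]
So $\hm_\kappa$ minimizes $A^\sigma_m$. Expanding the right-hand side below gives the identity
\begin{equation}\label{identity}
\widetilde L_m=A^\sigma_m+\frac\sigma{1-\sigma}\big(A^\sigma_m-A^1_m\big)-(1-\sigma)\big(\sigma|P_m\eps|^2+D_m\big).
\end{equation}
Let $\eps'$ be an independent copy of $\eps$. Then $A^\sigma_m$ is the conditional expectation, given $\eps$, of $A^1_m$ evaluated at the noise $\sigma\eps+\sqrt{1-\sigma^2}\,\eps'$. By Jensen's inequality and Theorem~\ref{th_min}, for every $r\ge R$,
\begin{equation}\label{two_levels}
\E\min_{R_m\le r}A^\sigma_m\ge\E\min_{R_m\le r}A^1_m\ge R-K\delta^{1/7}r .
\end{equation}
As before, both minima have variance at most $Kr$.

\medskip\noindent\emph{Step 2: uniform bounds.}
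Let $m_*$ attain $R$. For $j\ge0$ and $r=2^jR$, let $G_j$ be the set of values of $\eps$ such that $A^\sigma_{m_*}\le R+20\sqrt R$ and, for all $m$ with $R_m\le r$,
\[
\min\{A^1_m,A^\sigma_m\}\ge R-K\delta^{1/7}r,\qquad|P_m\eps|^2\le Kr,\qquad|\ip{a_m}{\eps}|\le\frac r{32}\ \text{ if }B_m\le c_0r .
\]
We have $\Pb(\eps\in G_j)\ge1/2$ for suitable universal constants $K$ and $c_0$. This follows from (\ref{two_levels}), from (\ref{chi}), and from (\ref{width}) with $z=\sigma\theta$ and $\rho=\sqrt{c_0r}$.

Apply (\ref{iso}) to $G_j$ with $x=\ln(1/\beta)+j+2$, and recall that $R\ge d$. With probability at least $1-\beta/2$, we have $\dist(\eps,G_j)\le K\zeta\sqrt{2^jR}$ for all $j$. A displacement of this size from a point of $G_j$ changes $A^1_m$, $A^\sigma_m$ and $\ip{a_m}{\eps}$ by at most $K\zeta2^jR$ when $R_m\le2^jR$. For each $m$, use the smallest such $j$, for which $2^jR\le2R_m$. We obtain $A^\sigma_{m_*}\le(1+K\zeta)R$ and, for all $m\in\M$,
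\begin{equation}\label{uniform}
A^1_m\ge R-K\zeta R_m,\qquad|\ip{a_m}{\eps}|\le\frac{R_m}8\ \text{ if }B_m\le c_0R_m .
\end{equation}

\medskip\noindent\emph{Step 3: proof of (\ref{oracle}).}
Work on this event and take $m=\hm_\kappa$. Then $A^\sigma_m\le(1+K\zeta)R\le2R$. By (\ref{identity}) and (\ref{uniform}),
\begin{equation}\label{almost}
\widetilde L_m\le R+\frac{K\zeta}\eta R_m .
\end{equation}
If $B_m>c_0R_m$, then $R_m\le\widetilde L_m/c_0$. Otherwise (\ref{uniform}) gives
\[
2R\ge A^\sigma_m\ge\tfrac34R_m-\sigma^2|P_m\eps|^2\ge\tfrac34R_m-\widetilde L_m .
\]
In both cases $R_m\le K(R+\widetilde L_m)$. Inserting this in (\ref{almost}) and using $\zeta\le c\eta$, we get $\widetilde L_m\le(1+K\zeta/\eta)R$. This is (\ref{oracle}), since
\[
\sigma^{-2}R(\sigma\theta)=\min_m\{B_m(\theta)+(\kappa-1)D_m\}.
\]

\medskip\noindent\emph{Step 4: proof of (\ref{oracle_path}).}
All quantities now refer to $\theta$. Let $\hm$ be selected by the strongly efficient penalty, and let $m_0\in\T(\theta)$ attain $e(\theta)$. With probability at least $1/3$, the event in the definition of strong efficiency occurs, the bound of Theorem~\ref{th_near} holds, and $A_{m_0}\le(1+K\delta)R$.

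On this event $e_{\hm}\ge e_{m_0}$, so $A_{\hm}\le A_{m_0}$. By (\ref{def_A}),
\[
Q_{\hm}+2|\ip{a_{\hm}}{\eps}|\ge-K\delta R .
\]
Comparing with Theorem~\ref{th_near} gives $|\ip{a_{\hm}}{\eps}|\le K\gamma R$, and then $Q_{\hm}\ge-K\gamma R$. Hence
\[
\min_mL_m\ge\frac{R_{\hm}+Q_{\hm}}{1+\delta}\ge(1-K\gamma)R .
\]
The function $(\min_mL_m)^{1/2}$ of $\eps$ is $1$-Lipschitz. By (\ref{iso}), $\min_mL_m\ge(1-K\zeta)R$ with probability at least $1-\beta/2$. Intersecting with the event of Step~2 proves (\ref{oracle_path}).\qed

\subsection{Proofs Related to Section~\ref{sec_ex}}

All limits are taken as $d\to\infty$ and are uniform in $\theta$. We abbreviate ``with probability tending to one'' by w.h.p. By (\ref{mgf}) and a union bound, in any deterministic family of at most $R+2$ models we have w.h.p.\ $|Q_m|+|\ip{a_m}{\eps}|\le K\sqrt{R_m\ln R}$ for all $m$. Hence, uniformly over such a family,
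\begin{equation}\label{few}
A_m=(1+o(1))R_m,\qquad L_m=(1+o(1))R_m .
\end{equation}

Both examples involve mutually orthogonal spaces $E_1,\dots,E_n$, and each model is orthogonal to all of them but at most one. Set $b_j=|P_{E_j}\theta|^2$. We call $j$ \emph{active} if $b_j>1$. There are at most $R+1$ active indices, so (\ref{few}) applies to the family made of $m_0$ and the active models.

The density $g$ of $\chi^2_k$ satisfies
\begin{equation}\label{ratio}
g(x+u)/g(x)=(1+u/x)^{k/2-1}e^{-u/2}\qquad(x>0,\ u>-x).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop_aic}]
Let $Z=\max_j|P_{E_j}\eps|^2$. By the choice of $n$, $\Pb(Z\le2k)\le e^{-k}$. If $\theta=0$, $\kappa\le2$ and $Z>2k$, then $\hm_\kappa$ is the model attaining $Z$. Its loss exceeds $2k=2d^2$.

For $x\ge2k$ and $u\ge0$, the ratio (\ref{ratio}) is at most $e^{-u/4}$. Thus $\Pb(Z>2k+d)\le(k+1)e^{-d/4}\to0$. For any $\theta$, w.h.p.\ every inactive $j$ therefore satisfies
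\[
|P_{E_j}Y|^2\le\big(\sqrt{2k+d}+1\big)^2<(2+d^{-1/2})k ,
\]
and the penalty $(2+d^{-1/2})D_m$ prefers $m_0$ to $m_j$. Inactive models also satisfy $R_{m_j}\ge R_{m_0}$ and $L_{m_j}\ge L_{m_0}-1$, so discarding them changes the two oracles by a factor $1+o(1)$ at most. Strong efficiency now follows from (\ref{few}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_main}]
Along a penalizable sequence, the penalties are eventually $\delta$-efficient for some $\delta\to0$ with $\delta\ge d^{-1/2}$. Theorem~\ref{th_main} with $\beta=1/d$ gives $C(\kappa)\le\kappa-1$ for $\kappa>2$. Proposition~\ref{prop_aic} gives $C(\kappa)=\infty$ for $\kappa\le2$.

It remains to bound $C(\kappa)$ from below for $\kappa>2$. Keep only the models $m_0$ and $m_1$ of Section~\ref{sec_aic}. By (\ref{few}), this sequence is penalizable. Take $\theta\in E_1$ with $|\theta|^2=(\kappa-1)k-k^{3/4}$. Then w.h.p.\ $|P_{E_1}Y|^2<\kappa k$, so $\hm_\kappa=m_0$ and the loss is at least $|\theta|^2$. Since $R\le k+d$, we get $C(\kappa)\ge\kappa-1$.
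\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_test}]
\emph{Construction.} Let $d=2q$, $p=\Pb(\chi^2_{2q}>3q)$ and $n=\lceil1/p\rceil$. By Cram\'er's theorem,
\[
q^{-1}\ln n\longrightarrow\tfrac12-\ln\tfrac32<0.095 .
\]
Let $m_0$ be spanned by $2q$ coordinate vectors $f_{i,+},f_{i,-}$, $1\le i\le q$. Let $E_1,\dots,E_n$ be spanned by further disjoint sets of $2q$ coordinate vectors. Given signs $w_{ji}$, define the models of dimension $3q$
\[
m_j=\mathrm{span}\{f_{i,w_{ji}}:1\le i\le q\}\oplus E_j,\qquad1\le j\le n .
\]
We claim that the signs can be chosen so that, w.h.p.,
\begin{equation}\label{three}
\max_j|P_{E_j}\eps|^2\le3q+\sqrt q,\qquad\min_{j\ge1}|P_{m_j}\eps|^2\ge2.01\,q,\qquad\max_{j\ge1}|P_{m_j}\eps|^2\ge4q+\frac q{2000}.
\end{equation}
By Fubini's theorem, it is enough to prove this for independent uniform signs.

The first inequality fails with probability at most $2e^{-\sqrt q/6}$, by (\ref{ratio}). For the other two, set $y_i=(\ip{f_{i,+}}{\eps}^2-\ip{f_{i,-}}{\eps}^2)/2$. Then
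\[
|P_{m_j}\eps|^2=|P_{E_j}\eps|^2+\tfrac12|P_{m_0}\eps|^2+\sum_iw_{ji}y_i .
\]
Each $y_i$ is distributed as a product of two independent standard Gaussian variables, so $\E y_i^2=1$ and $\E|y_i|=2/\pi$. We condition on $P_{m_0}\eps$, and may assume that
\[
|P_{m_0}\eps|^2=2q+o(q),\qquad\sum_iy_i^2=q+o(q),\qquad\sum_i|y_i|\ge q/2 .
\]
The variables $|P_{m_j}\eps|^2$, $j\ge1$, are then independent, with mean $3q+o(q)$. By (\ref{mgf}) and Hoeffding's lemma, their lower tails are sub-Gaussian with variance factor $5q+o(q)$. A downward deviation of $0.98\,q$ thus has probability at most $e^{-0.096q}$ for large $q$. A union bound proves the second inequality in (\ref{three}).

For the third, let $u=q/1600$. By (\ref{ratio}), $\Pb(\chi^2_{2q}>3q-u)\ge pe^{u/10}$. Consider the law under which the signs $w_{ji}$, $i\le q$, are independent with means $\mathrm{sign}(y_i)/200$. Its divergence from the uniform law is at most $q/40000$. Under this law $\sum_iw_{ji}y_i$ has mean at least $4u$ and variance $O(q)$, so it exceeds $2u$ with probability at least $1/2$. By (\ref{DV}), it exceeds $2u$ with probability at least $e^{-q/20000}/4$ under the uniform law. So for each $j$ we have $|P_{m_j}\eps|^2\ge4q+u-o(q)$ with probability at least $pe^{q/80000}/4$. Since $np\ge1$, independence proves the claim. We fix signs for which (\ref{three}) holds w.h.p.

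\medskip\noindent\emph{Proof of (i).} The rule retains $m_0$ and the models $m_j$ such that
\[
|P_{E_j}Y|^2\ge3q+q^{3/4},
\]
and it minimizes AIC over the retained models. By (\ref{three}), w.h.p.\ no inactive model is retained. By (\ref{mgf}) and a union bound, w.h.p.\ every active $j$ satisfies
\[
|P_{E_j}Y|^2\ge b_j+2q-K\sqrt{(b_j+R)\ln R}.
\]
Hence every rejected model has $b_j\le q+o(R)$. As $R_{m_j}\ge R_{m_0}+q-b_j$, some retained model has risk $(1+o(1))R$. By (\ref{few}), both the risk and the loss of the selected model are $(1+o(1))R$.

It remains to see that $\min_mL_m\ge(1-o(1))R$. For $m_0$ and the active models this follows from (\ref{few}). For inactive $j$, (\ref{three}) gives $L_{m_j}\ge B_{m_0}-1+2.01\,q\ge R_{m_0}$.

\medskip\noindent\emph{Proof of (ii).} Let $v=q/6000$ and consider any penalty.

Suppose first that $\pen(m_j)-\pen(m_0)<2q+2v$ for all $j\ge1$. Take $\theta=0$. By (\ref{three}), w.h.p.\ some $j$ has $|P_{m_j}Y|^2-|P_{m_0}Y|^2\ge2q+3v-o(q)$, so $m_0$ is not selected. The risk and the loss of the selected model are then at least $2.01\,q$, while those of $m_0$ are $2q+o(q)$.

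Otherwise $\pen(m_j)-\pen(m_0)\ge2q+2v$ for some $j$. Take $\theta\in E_j$ with $|\theta|^2=q+v$. Then w.h.p.\ $|P_{m_j}Y|^2-|P_{m_0}Y|^2=2q+v+o(q)$, so $m_j$ is not selected. Every other model is orthogonal to $\theta$. By (\ref{three}), its risk and its loss are at least $3q+v-o(q)$, while those of $m_j$ are $3q+o(q)$.

In both cases (ii) holds with $c=1/20000$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Ak} H.~Akaike. Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, pages 267--281. Akad\'emiai Kiad\'o, Budapest, 1973.

\bibitem{Ar} S.~Arlot. Minimal penalties and the slope heuristics: a survey. \emph{J. SFdS}, 160(3):1--106, 2019.

\bibitem{Be} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.}, 46(1):30--59, 2018.

\bibitem{BY} P.~C. Bellec and D.~Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

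\bibitem{BZ} P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49(4):1864--1903, 2021.

\bibitem{Bi} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42(3):273--325, 2006.

\bibitem{BM01} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3(3):203--268, 2001.

\bibitem{BM07} L.~Birg\'e and P.~Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138:33--73, 2007.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CAD} M.~Cauchois, A.~Ali, and J.~Duchi. A comment and erratum on ``Excess optimism: how biased is the apparent error of an estimator tuned by SURE?''. arXiv:2112.14353.

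\bibitem{CG} L.~Cavalier and Y.~Golubev. Risk hull method and regularization by projections of ill-posed inverse problems. \emph{Ann. Statist.}, 34(4):1653--1677, 2006.

\bibitem{Go} Y.~Golubev. On universal oracle inequalities related to high-dimensional linear models. \emph{Ann. Statist.}, 38(5):2751--2780, 2010.

\bibitem{Kn} A.~Kneip. Ordered linear smoothers. \emph{Ann. Statist.}, 22(2):835--866, 1994.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28(5):1302--1338, 2000.

\bibitem{Li} K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.}, 15(3):958--975, 1987.

\bibitem{Ma} C.~L. Mallows. Some comments on $C_p$. \emph{Technometrics}, 15(4):661--675, 1973.

\bibitem{Ro} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

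\bibitem{RZ} D.~Russo and J.~Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory}, 66(1):302--323, 2020.

\bibitem{SN} A.~Saumard and F.~Navarro. Finite sample improvement of Akaike's Information Criterion. arXiv:1803.02078, 2018.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11:2635--2670, 2010.

\bibitem{Sh} R.~Shibata. An optimal selection of regression variables. \emph{Biometrika}, 68(1):45--54, 1981.

\bibitem{TR} R.~J. Tibshirani and S.~Rosset. Excess optimism: how biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.}, 114(526):697--712, 2019.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{ZLY} Y.~Zhang, W.~Liu, and Y.~Yang. A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618, 2026.

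\end{thebibliography}

\end{document}
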